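# The Price of Adaptivity in Stochastic Bilevel Optimization with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study first-order methods for nonconvex-strongly-convex bilevel problems whose gradient noise has only a finite $p$-th moment, $p\in(1,2]$. The best known methods are tuned to both the noise and the smoothness of the lower level. We determine what can be achieved without this knowledge.

Take any family of noise and smoothness conditions, each with its own target accuracy. We give an explicit formula for the stochastic first-order oracle (SFO) complexity of meeting all targets with one algorithm. For a fixed condition number, the formula is tight up to logarithmic factors and a constant factor in the accuracy.

It follows that one can adapt at logarithmic cost to the noise or to the smoothness, and under bounded variance to both. Under heavy tails, adapting to both with $N$ calls costs a factor $\tilde\Theta(N^{(2-p)/(4p)})$ in accuracy. At a constant noise level, one algorithm attains all optimal rates for $p\in[p_0,2]$ if and only if $p_0\ge 3/2$.

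## 1 Introduction

We consider the problem
$$
\min_{x\in\mathbb R^{d_x}}\varphi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}
$$
where $f=\mathbb E[F(\cdot;\xi)]$ may be nonconvex and $g=\mathbb E[G(\cdot;\zeta)]$ is strongly convex in $y$. The algorithm sees stochastic gradients whose noise has $p$-th moment at most $\sigma^p$. Throughout, $q:=p/(p-1)$.

For $p=2$, penalty methods find an $\epsilon$-stationary point with $\tilde O(\epsilon^{-6})$ SFO calls [3, 4]. Smoothness of order $s$ in $y$ reduces this to $\tilde O(\epsilon^{-4-2/s})$ [5]. Both exponents are optimal [6, 7, 8]. Liu and Luo [1] initiated the study of $p<2$. Their method N²SBA has complexity $\tilde O(\kappa^{3+4q}\sigma^q\epsilon^{-2-2q})$, where $\kappa$ is the condition number.

These guarantees require parameters chosen from the noise and the smoothness. Under heavy tails this is a serious requirement, because $p$ and $\sigma$ can be determined by events that a run never observes. In single-level optimization, normalized SGD converges without knowing $p$ [10, 11], although those bounds are $\epsilon^{-2q}$ rather than the optimal $\epsilon^{-2-q}$ [9]. One can also tune by grid search, keeping the point with the smallest estimated gradient [12].

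For (1), that last step is itself a tuning problem. Estimating $\nabla\varphi$ requires differentiating $\nabla g$ numerically, and the right difference radius depends on both the noise and the smoothness.

We characterize all guarantees that a single algorithm can satisfy simultaneously (Theorems 3.1 and 3.2). There are exactly two costs:

- solving each problem class when the class is known;
- for each *pair* of classes, estimating one hypergradient under the noise of the first and the smoothness of the second.

Write $k^*(p,s):=2+q(1+1/s)$ for the optimal exponent of a known class, where $s=\infty$ covers quadratic lower levels. The characterization has four main consequences.

1. **One unknown is free.** If either the noise or the smoothness is known, the optimal rate is attainable. In particular, the bound of N²SBA, including its power of $\kappa$, can be achieved without knowing $p$ or $\sigma$.
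2. **Two unknowns are free only under bounded variance.** If the noise level and the smoothness are both unknown, the worst-case loss in accuracy is $\tilde\Theta(N^{(2-p)/(4p)})$ (Theorem 4.1).
3. **There is a phase transition at $p=3/2$.** Let the noise level be constant, and consider algorithms that keep the classical $\epsilon^{-6}$ rate. One of them is best on all classes at once. It is optimal for all $s$ when $p\ge3/2$, and has exponent $\max\{k^*,2q\}$ when $p<3/2$. On quadratic lower levels, the exponent jumps from $5$ to $6$ at the threshold (Theorem 4.2).
4. **The loss occurs on a fixed problem.** One quadratic problem in two scalar variables, with one fixed oracle, exhibits it for infinitely many budgets (Theorem 4.3).

**Table 1.** SFO complexity for constant $\kappa$ and $\sigma$. The last row concerns algorithms that keep the $\tilde O(\epsilon^{-6})$ rate at $(p,s)=(2,1)$.

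| Result | $p$ | Unknown | Complexity |
|---|---|---|---|
| N²SBA [1], $s=1$ | $(1,2]$ | nothing | $\tilde O(\epsilon^{-2-2q})$ |
| [7, 8] | $2$ | nothing | $\Theta(\epsilon^{-4-2/s})$ |
| Theorem 4.1 | $(1,2]$ | $p$ or $s$ | $\tilde\Theta(\epsilon^{-k^*})$ |
| Theorem 4.2 | $[3/2,2]$ | $p$ and $s$ | $\tilde\Theta(\epsilon^{-k^*})$ |
| Theorem 4.2 | $(1,3/2)$ | $p$ and $s$ | $\tilde\Theta(\epsilon^{-\max\{k^*,2q\}})$ |

The closest phenomenon we know is in density estimation. Liu and Gao [16] showed that one can adapt to arbitrary contamination or to smoothness, but not to both. Bakushinskii's veto [17] is an older relative for ill-posed problems. The term *price of adaptivity* is from Carmon and Hinder [14]. Limits on adaptation are also known for heavy-tailed bandits [15], and an adaptive deterministic bilevel method appears in [13].

Several of our tools are borrowed:

- the projected finite-difference estimator from [19, 7, 8];
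- the $L^p$ analysis of SGD from [20];
- the normalized outer loop from [10, 1];
- validation of candidates from [24, 12], with a selection rule modeled on Lepski's method [18];
- hiding a shift of the mean in a rare event, as in [23].

Our lower bound for a *known* class follows the constructions of [6, 7, 8], which build on [21, 22]. We include a short proof for completeness. Our contribution is the pairwise cost, the proof that it is the only further obstruction, and the resulting phase transition.

**Paper Organization.** Section 2 sets up the problem. Section 3 presents the algorithm and the matching bounds. Section 4 derives the consequences above, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

We divide $f$ and $g$ by their largest smoothness constant, so that it equals one. Fix $\kappa\ge4$, $\Delta\ge1$, $R\ge1$ and an integer $S\ge1$. Constants $C,c>0$ depend only on $S$.

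**Assumption 2.1.**

(a) $\nabla f$ is $1$-Lipschitz and $\|\nabla_yf\|\le1$.

(b) $g$ is $C^2$ and $\kappa^{-1}$-strongly convex in $y$. Both $\nabla g$ and its Jacobian in $y$, denoted $B:=D_y\nabla g$, are $1$-Lipschitz in $(x,y)$.

(c) $\varphi(0)-\inf\varphi\le\Delta$ and $\|y^*(0)\|\le R$.

Define
$$
v(x,y):=(\nabla^2_{yy}g)^{-1}\nabla_yf,\qquad D(x,y):=\nabla_xf-\nabla^2_{xy}g\,v(x,y).
$$

**Proposition 2.1** (cf. [2, Lemma 2.2]). *We have $\|v\|\le\kappa$ and $\nabla\varphi(x)=D(x,y^*(x))$. The maps $y^*$, $D$ and $\nabla\varphi$ are Lipschitz with constants $\kappa$, $2\kappa^2$ and $2\kappa^3$.*

Indeed, the implicit function theorem gives the formula and the constant for $y^*$. The product rule then gives the constants $\kappa+\kappa^2$, $(1+\kappa)^2$ and $(1+\kappa)^3$ for $v$, $D$ and $\nabla\varphi$.

**Assumption 2.2** (noise $(p,\sigma)$). An SFO call at $(x,y)$ returns $\nabla F(x,y;\xi)$ and $\nabla G(x,y;\zeta)$ for fresh $\xi,\zeta$. Both are unbiased and have $p$-th central moment at most $\sigma^p$.

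**Assumption 2.3** (smoothness $(s,\rho)$). For every $(x,y)$ and unit vector $u$, the curve $t\mapsto\nabla g(x,y+tu)$ has a $\rho$-Lipschitz $s$-th derivative.

Assumption 2.1 implies smoothness $(1,1)$. Quadratic lower levels have $\rho=0$.

**Definition 2.1.** A *model* is a tuple
$$\theta=(p,\sigma,s,\rho)\in(1,2]\times[0,\infty)\times\{1,\dots,S\}\times[0,1].$$
The class $\mathcal P_\theta$ consists of all problems and oracles, in all dimensions, that satisfy Assumptions 2.1–2.3 with these parameters.

Algorithms may be adaptive and randomized, and they make at most a fixed number of SFO calls.

**Definition 2.2.** A *target* on a family $\mathcal M$ of models is a collection $\boldsymbol\epsilon=(\epsilon_\theta)_{\theta\in\mathcal M}$ of positive numbers. An algorithm *attains* $\boldsymbol\epsilon$ if, for every $\theta\in\mathcal M$ and every instance in $\mathcal P_\theta$, its output satisfies $\|\nabla\varphi(\hat x)\|\le\epsilon_\theta$ with probability at least $2/3$.

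The family may be infinite. The algorithm may know $\mathcal M,\boldsymbol\epsilon,\kappa,\Delta,R,S$, but it is not told $\theta$.

## 3 Multi-Radius Normalized Bilevel Approximation

For $\theta,\vartheta\in\mathcal M$, put $\bar\epsilon=\max\{\epsilon_\theta,\epsilon_\vartheta\}$ and define
$$
r^\kappa_\vartheta(\epsilon):=\min\Big\{\frac1\kappa,\Big(\frac{\epsilon}{\kappa^2\rho_\vartheta}\Big)^{1/s_\vartheta}\Big\},\qquad
V^\kappa_{\theta\vartheta}:=\Big(\frac{\kappa^2\sigma_\theta}{\bar\epsilon\,r^\kappa_\vartheta(\bar\epsilon)}\Big)^{q_\theta},
$$
with $r^\kappa_\vartheta=1/\kappa$ if $\rho_\vartheta=0$. Thus $V^\kappa_{\theta\vartheta}$ combines the noise of $\theta$ with the smoothness of $\vartheta$. Our complexity measure is
$$
Q_\kappa(\boldsymbol\epsilon):=\max\Big\{\sup_{\theta}\Big\lceil\frac{\Delta\kappa^3}{\epsilon_\theta^2}\Big\rceil\max\{\kappa,V^\kappa_{\theta\theta}\},\ \ \sup_{\theta,\vartheta}V^\kappa_{\theta\vartheta}\Big\}.\tag{2}
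$$
We write $r_\vartheta$, $V_{\theta\vartheta}$ and $Q$ for the same expressions with $\kappa$ replaced by $1$. Since $r^\kappa_\vartheta(\kappa^3\epsilon)\ge r_\vartheta(\epsilon)/\kappa$, we have
$$
Q_\kappa(\kappa^3\boldsymbol\epsilon)\le\kappa\,Q(\boldsymbol\epsilon).\tag{3}
$$

### 3.1 The Algorithm Design

Let $\nu_0,\dots,\nu_S$ be the weights with $\sum_j\nu_jP(j)=P'(0)$ for all polynomials $P$ of degree at most $S$. Given $(x,y)$ and a radius $r$, we estimate $B(x,y)v$ by
$$
\hat B(v):=\frac{\|v\|}{r}\sum_{j=0}^S\nu_j\nabla G\Big(x,\;y+\frac{jrv}{\|v\|};\,\zeta_j\Big),\qquad \hat B(0):=0.
$$
Every stochastic gradient below uses a fresh sample. The operator $\Pi$ projects onto $\{\|v\|\le\kappa\}$.

**Algorithm 1** $\mathrm{Est}(x,r,n)$, with a global parameter $\Lambda\ge1$.

1. Set $\eta=\kappa/n$, $K=\lceil2n\Lambda\rceil$ and $y_0=v_0=0$.
2. For $k<K$, set $y_{k+1}=y_k-\eta\nabla_yG(x,y_k)$. Then fix $y=y_K$.
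3. For $k<K$, set $v_{k+1}=\Pi\big(v_k-\eta([\hat B(v_k)]_y-\nabla_yF(x,y))\big)$.
4. Return the average of $n$ independent copies of $\nabla_xF(x,y)-[\hat B(v_K)]_x$.

**Lemma 3.1.** *Let $0<r\le1/\kappa$ and let $n\ge\kappa$ be an integer. Algorithm 1 makes $O(n\Lambda)$ calls. There is $C_0=C_0(S)\ge1$ such that, under any model $(p,\sigma,s,\rho)$,*
$$
\mathbb E\|\mathrm{Est}(x,r,n)-\nabla\varphi(x)\|\le C_0\Big(\kappa^2\rho r^s+\frac{\kappa^2\sigma}{r\,n^{1/q}}+\kappa^3(R+\|x\|)e^{-\Lambda}\Big).\tag{4}
$$

The estimator has no clipping threshold and does not use the model. Normalized descent over a grid of accuracies and radii therefore produces at least one good candidate.

The difficulty is to recognize that candidate. We test each accuracy level $\epsilon$ at its own radius,
$$
\bar r(\epsilon):=\inf\{r^\kappa_\vartheta(\epsilon):\ \vartheta\in\mathcal M,\ \epsilon_\vartheta\le\epsilon\},
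$$
with $\bar r(\epsilon)=1/\kappa$ if the set is empty. Only models that demand accuracy $\epsilon$ or better influence this radius. Note that $\bar r(\epsilon)\ge\min\{1/\kappa,\epsilon/\kappa^2\}>0$.

**Algorithm 2** (multi-radius normalized bilevel approximation). The input is a target $\boldsymbol\epsilon$ and $\delta\in(0,1)$.

1. Set $\bar Q=Q_\kappa(\boldsymbol\epsilon)$, $m=\lceil\log_2(\kappa^3\bar Q)\rceil$, $\Lambda=\log(\kappa^3(R+\bar Q)\bar Q)$ and $J_1=\lceil\log_2(2/\delta)\rceil$. Let $J_2$ be the least odd integer above $8\log(2(m+1)^3J_1/\delta)$.
2. Take the *levels* $\kappa^32^{-i}$ and the *radii* $2^{-i}/\kappa$ for $0\le i\le m$. Write $T_\epsilon=\lceil\Delta\kappa^3/\epsilon^2\rceil$.
3. For each level $\epsilon$ with $\kappa T_\epsilon\le\bar Q$ and each radius $r$, repeat the following $J_1$ times. Starting from $x_0=0$, run
$$
d_t=\mathrm{Est}(x_t,r,\lceil\bar Q/T_\epsilon\rceil),\qquad x_{t+1}=x_t-\frac{\epsilon}{\kappa^3}\frac{d_t}{\|d_t\|}\qquad(t<T_\epsilon),
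$$
with $0/0=0$. Keep a uniformly chosen $x_t$, $t<T_\epsilon$, as a candidate.
4. For each candidate $x$ and level $\epsilon$, let $Z(x,\epsilon)$ be the median of $J_2$ independent copies of $\|\mathrm{Est}(x,\bar r(\epsilon),\lceil\bar Q\rceil)\|$.
5. The *score* of $x$ is the smallest level $\epsilon$ such that $Z(x,\epsilon')\le32C_0\epsilon'$ for all levels $\epsilon'\ge\epsilon$. It is $\infty$ if there is no such level. Return a candidate of smallest score.

### 3.2 Convergence Analysis

The pairwise term in (2) makes every test above the true model's target reliable.

**Lemma 3.2.** *Suppose the instance is in $\mathcal P_\theta$, with $\theta\in\mathcal M$. If $\epsilon\ge\epsilon_\theta$ and $\|x\|\le\bar Q$, then*
$$\mathbb E\|\mathrm{Est}(x,\bar r(\epsilon),\lceil\bar Q\rceil)-\nabla\varphi(x)\|\le3C_0\epsilon.$$

Tests below $\epsilon_\theta$ may be arbitrarily wrong. They do no harm, because a candidate earns a low score only by passing all higher levels.

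**Theorem 3.1.** *Let $\boldsymbol\epsilon$ be a target with values in $(0,\kappa^3]$ and $\bar Q=Q_\kappa(\boldsymbol\epsilon)<\infty$. Algorithm 2 makes at most $C\bar Q\log^6(R\bar Q/\delta)$ SFO calls. For every $\theta\in\mathcal M$ and every instance in $\mathcal P_\theta$,*
$$
\mathbb P\big(\|\nabla\varphi(\hat x)\|\le88C_0\,\epsilon_\theta\big)\ge1-\delta .
$$

Suppose all models have smoothness $(1,1)$, which is the setting of [1]. Then $V^\kappa_{\theta\vartheta}\le V^\kappa_{\theta\theta}$, so the pairwise term disappears. For $\epsilon_\theta=\epsilon\le1$, the remaining term is of order
$$
\Delta\kappa^{\frac{7p-3}{p-1}}\sigma^{\frac p{p-1}}\epsilon^{-\frac{4p-2}{p-1}}+\Delta\kappa^4\epsilon^{-2}.
$$
Given a budget, assign to each $(p,\sigma)$ the accuracy that this expression permits. Algorithm 2 then matches the leading term of tuned N²SBA for all $(p,\sigma)$ at once.

### 3.3 The Lower Complexity Bound

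**Theorem 3.2.** *There is $c>0$ such that, for every family and every target $\boldsymbol\epsilon$ with values in $(0,1]$, any algorithm attaining $c\boldsymbol\epsilon$ makes at least $Q(\boldsymbol\epsilon)/8$ SFO calls.*

By (3) and Theorem 3.1, $\tilde O(\kappa Q(\boldsymbol\epsilon))$ calls suffice to attain $C\kappa^3\boldsymbol\epsilon$. For fixed $\kappa$, the two theorems therefore identify $Q$ as the complexity of every adaptation problem of this form.

The pairwise bound comes from two instances. In the first, the lower level is a quadratic with a small ripple, and the gradients are exact. In the second, the lower level is exactly quadratic, but almost every sample shows the same ripple, and a rare large sample cancels it in expectation. The two problems have different stationary points and produce identical observations until the rare sample appears.

This argument uses $d_x=d_y=1$. It remains valid if each call reveals the whole sample function. For smoothness $(1,1)$ or $\rho=0$, our hard instances also satisfy the full Hessian-Lipschitz assumption of [1].

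## 4 Application to Unknown Tails and Unknown Smoothness

In this section $\Delta=1$, and models have $\sigma\le1$ except in Theorem 4.3. For a budget $N$, put $b_\theta=\sigma_\theta N^{-1/q_\theta}$ and
$$
\epsilon^*_\theta:=\max\Big\{N^{-1/2},\ b_\theta^{\frac1{1+2/q_\theta}},\ \big(\rho_\theta^{1/s_\theta}b_\theta\big)^{\frac1{1+1/s_\theta+2/q_\theta}}\Big\},\qquad
e_{\theta\vartheta}:=\max\Big\{b_\theta,\ \big(\rho_\vartheta b_\theta^{s_\vartheta}\big)^{\frac1{s_\vartheta+1}}\Big\}.
$$
Call a target *$N$-feasible* if
$$
\epsilon_\theta\ge\epsilon^*_\theta\quad\text{and}\quad\max\{\epsilon_\theta,\epsilon_\vartheta\}\ge e_{\theta\vartheta}\qquad\text{for all }\theta,\vartheta\in\mathcal M.\tag{5}
$$

**Corollary 4.1.** *Let $N\ge N_0(S)$ and $\kappa,R\le\sqrt N$.*

*(a) If $\boldsymbol\epsilon$ is $N$-feasible, some algorithm with $N$ calls attains $C\kappa^{7/2}(\log N)^3\boldsymbol\epsilon$.*

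*(b) If some algorithm with $N$ calls attains $\boldsymbol\epsilon$, then $C\boldsymbol\epsilon$ is $N$-feasible.*

From now on, $\kappa$ and $R$ are fixed. A one-model family shows that $\epsilon^*_\theta$ is the minimax accuracy for known $\theta$, up to logarithms. The *price of adaptivity* of $\mathcal M$ is the infimum of all $P$ such that an algorithm with $N$ calls attains $(P\epsilon_\theta^*)_{\theta\in\mathcal M}$.

**Theorem 4.1.**

*(a) If all models share $(p,\sigma)$, or all share $(s,\rho)$, the price is $\tilde\Theta(1)$.*

*(b) For the family of all models with $p\ge p_0$ and $\sigma\le1$, the price is*
$$\tilde\Theta\Big(N^{\frac{2-p_0}{4p_0}}\Big).$$
*The same holds if $p=p_0$ is known.*

We next fix the noise level and study exponents. For $s\le S$, let $(p,s)$ denote the model $(p,1,s,1)$, and let $(p,\infty)$ denote $(p,1,1,0)$. Consider a profile
$$k:I\times\{1,\dots,S,\infty\}\to(0,\infty],\qquad I\subseteq(1,2].$$
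It is *attainable* if one sequence of algorithms $\mathsf A_N$, each making $N$ calls, attains accuracy $\tilde O(N^{-1/k(p,s)})$ on every such model. The hidden factors may depend on the model.

**Theorem 4.2.** *A profile $k$ is attainable if and only if, for all $p,p'\in I$ and all $s,s'$, with $q=p/(p-1)$,*
$$
k(p,s)\ge k^*(p,s)=2+q\Big(1+\frac1s\Big)\quad\text{and}\quad\max\{k(p,s'),\,k(p',s)\}\ge q\Big(1+\frac1s\Big).\tag{6}
$$
*In particular:*

*(a) For $I=[p_0,2]$, the optimal profile $k^*$ is attainable if and only if $p_0\ge3/2$.*

*(b) For $I=(1,2]$, the attainable profiles with $k(2,1)=6$ have a pointwise smallest element,*
$$
k^\dagger(p,s)=\begin{cases}k^*(p,s),&p\ge3/2,\\ \max\{k^*(p,s),\,2q\},&p<3/2.\end{cases}
$$

*(c) If an attainable profile has $k(p,\infty)=k^*(p,\infty)$ for all $p\in(1,2]$, then $k(p',s)=\infty$ for all $p'$ and all finite $s$.*

Part (c) says that being optimal for $\rho=0$ under every tail rules out any polynomial rate on the general class, even under bounded variance.

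The positive results need no knowledge of the problem constants. Divide $f$ and $g$ by $\log N$ and apply Corollary 4.1(a) with $\kappa=R=\log^2N$. For large $N$, the rescaled classes contain every instance with given finite constants, and the accuracy changes only by logarithmic factors.

The hard instances behind these results depend on $N$. The next theorem removes this dependence.

**Theorem 4.3.** *Suppose that, for every finite $\sigma$, the algorithms $\mathsf A_N$ attain accuracy $N^{-1/6+o(1)}$ on $\mathcal P_{(2,\sigma,1,1)}$. Let $p<3/2$. Then there is one instance in $\mathcal P_{(p,1,1,0)}$, with $d_x=d_y=1$ and quadratic $f,g$, such that for infinitely many $N$,*
$$
\mathbb P\Big(|\varphi'(\hat x_N)|\ge \frac{c\,N^{-\frac{p-1}{2p}}}{\log N}\Big)\ge\frac12 .
$$

A tuned method has accuracy $\tilde O(N^{-\frac{p-1}{3p-2}})$ on this entire class. The exponent in Theorem 4.3 is tight, by Theorem 4.2(b) and the rescaling above.

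## 5 Conclusion and Future Work

We characterized the guarantees that one first-order bilevel algorithm can satisfy across tail indices, noise levels and degrees of smoothness. The only obstruction beyond the known-model cost is that a rare event can imitate roughness of the lower level. At a constant noise level, it changes the attainable rates exactly when $p<3/2$.

Our bounds do not match in $\kappa$, and we did not optimize the logarithms. The hard noise depends on the query point and is asymmetric, both of which Assumption 2.2 allows. It remains open which restrictions on the noise restore free adaptation.

## Appendix A: Supporting Lemmas

**Lemma A.1.** *Let $p\in(1,2]$, let $z$ be a fixed vector, and let $X$ have mean zero. Then $\mathbb E\|z+X\|^p\le\|z\|^p+6\,\mathbb E\|X\|^p$.*

*Proof.* We may assume $z\ne0$. It suffices to show
$$\|z+X\|^p\le\|z\|^p+p\|z\|^{p-2}\langle z,X\rangle+6\|X\|^p.$$
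If $\|X\|\le\|z\|$, concavity of $t\mapsto t^{p/2}$ gives this inequality with remainder $\frac p2\|z\|^{p-2}\|X\|^2\le\|X\|^p$. Otherwise, the left side is at most $4\|X\|^p$ and the linear term is at least $-2\|X\|^p$. ∎

By induction, an average of $n$ independent centered vectors with $p$-th moments at most $\tau^p$ has expected norm at most $6\tau n^{-1/q}$.

**Lemma A.2.** *Let $n\ge1$, $\eta=\kappa/n$ and $K\ge2n\Lambda$. Let $(e_k)$ be adapted to $(\mathcal F_k)$, with $e_0$ deterministic. Suppose that $\|e_{k+1}\|\le\|z_k+\eta X_k\|$, where $z_k$ is $\mathcal F_k$-measurable and*
$$
\|z_k\|\le(1-\tfrac1n)\|e_k\|+\eta b,\qquad \mathbb E[X_k\mid\mathcal F_k]=0,\qquad\mathbb E[\|X_k\|^p\mid\mathcal F_k]\le\tau^p .
$$
*Then $\mathbb E\|e_K\|\le e^{-\Lambda}\|e_0\|+\kappa b+6\kappa\tau n^{-1/q}$.*

*Proof.* By convexity, $\|z_k\|^p\le(1-\frac1n)\|e_k\|^p+\frac1n(\kappa b)^p$. Lemma A.1, applied conditionally, gives
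$$\mathbb E\|e_{k+1}\|^p\le(1-\tfrac1n)\mathbb E\|e_k\|^p+\tfrac1n(\kappa b)^p+6(\kappa\tau/n)^p.$$
Hence $\mathbb E\|e_K\|^p\le e^{-2\Lambda}\|e_0\|^p+(\kappa b)^p+6(\kappa\tau)^pn^{1-p}$. Take $p$-th roots and use Jensen's inequality. ∎

## Appendix B: Proofs for the Upper Bound

### B.1 The Proof of Lemma 3.1

The call count is immediate.

*The difference formula.* Expand $t\mapsto\nabla g(x,y+tu)$ to order $s\le S$. The weights $\nu_j$ differentiate the Taylor polynomial exactly, and the remainder has norm at most $\rho|t|^{s+1}$. Together with Minkowski's inequality, this gives, for $\|v\|\le\kappa$,
$$
\|\mathbb E\hat B(v)-B(x,y)v\|\le C\kappa\rho r^s,\qquad\big(\mathbb E\|\hat B(v)-\mathbb E\hat B(v)\|^p\big)^{1/p}\le C\kappa\sigma/r.\tag{7}
$$
Since $\eta\le1$, we also have $\|I-\eta H\|\le1-1/n$ whenever $\kappa^{-1}I\preceq H\preceq I$.

*The lower variable.* Put $e_k=y_k-y^*(x)$. Then $\nabla_yg(x,y_k)=H_ke_k$, where $H_k$ is an averaged Hessian. Lemma A.2 with $b=0$ and $\tau=\sigma$ gives
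$$
\mathbb E\|y-y^*(x)\|\le e^{-\Lambda}(R+\kappa\|x\|)+6\kappa\sigma n^{-1/q}.\tag{8}
$$

*The linear system.* Condition on $y$ and put $e_k=v_k-v(x,y)$. Since $\|v(x,y)\|\le\kappa$, the projection does not increase this error. By (7), Lemma A.2 applies with $b=C\kappa\rho r^s$ and $\tau=C\kappa\sigma/r$. Thus
$$
\mathbb E\|v_K-v(x,y)\|\le\kappa e^{-\Lambda}+C\kappa^2\rho r^s+C\kappa^2\sigma n^{-1/q}/r.\tag{9}
$$

*The output.* By (7) and Lemma A.1, the output is at expected distance at most $C\kappa\rho r^s+C\kappa\sigma n^{-1/q}/r$ from $\nabla_xf(x,y)-\nabla^2_{xy}g(x,y)v_K$. By Proposition 2.1, this vector is within
$$\|v_K-v(x,y)\|+2\kappa^2\|y-y^*(x)\|$$
of $\nabla\varphi(x)$. Substituting (8) and (9), and using $\kappa\le1/r$, proves (4). ∎

### B.2 The Proof of Lemma 3.2

We show that each of the three terms in (4) is at most $\epsilon$.

First, $\theta$ belongs to the set defining $\bar r(\epsilon)$. Hence $\bar r(\epsilon)\le r^\kappa_\theta(\epsilon)$, and $\kappa^2\rho_\theta\bar r(\epsilon)^{s_\theta}\le\epsilon$.

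Second, take any $\vartheta$ with $\epsilon_\vartheta\le\epsilon$. Then $\bar\epsilon=\max\{\epsilon_\theta,\epsilon_\vartheta\}\le\epsilon$. Since $\bar Q\ge V^\kappa_{\theta\vartheta}$ and $r^\kappa_\vartheta$ is nondecreasing,
$$\kappa^2\sigma_\theta\bar Q^{-1/q_\theta}\le\bar\epsilon\,r^\kappa_\vartheta(\bar\epsilon)\le\epsilon\,r^\kappa_\vartheta(\epsilon).$$
Taking the infimum over $\vartheta$ gives $\kappa^2\sigma_\theta\bar Q^{-1/q_\theta}\le\epsilon\,\bar r(\epsilon)$.

Third, the choice of $\Lambda$ makes the last term at most $1/\bar Q$. Since $\bar Q\ge\max\{1,\epsilon_\theta^{-2}\}$, we have $1/\bar Q\le\epsilon_\theta$. ∎

### B.3 The Proof of Theorem 3.1

There are at most $(m+1)^2J_1$ candidates. Each costs $O(\bar Q\Lambda)$ calls to generate and $O(mJ_2\bar Q\Lambda)$ calls to test. Since $\kappa\le\bar Q$, the call bound follows. Every iterate has norm at most $T_\epsilon\epsilon/\kappa^3\le\bar Q$.

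Fix an instance in $\mathcal P_\theta$. Since $1/\bar Q\le\epsilon_\theta\le\kappa^3$, there is a level $\epsilon\in[\epsilon_\theta,2\epsilon_\theta]$. There is also a radius $r\in[r^\kappa_\theta(\epsilon)/2,\,r^\kappa_\theta(\epsilon)]$.

*A good candidate exists.* By (2), $\bar Q/T_\epsilon\ge\max\{\kappa,V^\kappa_{\theta\theta}\}$, so the pair $(\epsilon,r)$ is run. The three terms in (4) are then at most $\epsilon$, $2\epsilon$ and $\epsilon$. Hence $\mathbb E\|d_t-\nabla\varphi(x_t)\|\le4C_0\epsilon$.

Write $\eta_x=\epsilon/\kappa^3$. The triangle inequality gives $\langle z,d\rangle/\|d\|\ge\|z\|-2\|z-d\|$, also when $d=0$. Smoothness of $\varphi$ then gives
$$
\varphi(x_{t+1})\le\varphi(x_t)-\eta_x\|\nabla\varphi(x_t)\|+2\eta_x\|d_t-\nabla\varphi(x_t)\|+\kappa^3\eta_x^2 .
$$
Summing over $t$, the resulting candidate has expected gradient norm at most
$$\frac{\Delta}{\eta_xT_\epsilon}+8C_0\epsilon+\epsilon\le10C_0\epsilon.$$
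By Markov's inequality and the $J_1$ repetitions, with probability at least $1-\delta/2$ some candidate $x^\circ$ has $\|\nabla\varphi(x^\circ)\|\le20C_0\epsilon$.

*A good candidate is selected.* Condition on the candidates. Apply Lemma 3.2 and Markov's inequality to each estimate, Hoeffding's inequality to each median, and a union bound. With probability at least $1-(m+1)^3J_1e^{-J_2/8}\ge1-\delta/2$,
$$
\big|Z(x,\epsilon')-\|\nabla\varphi(x)\|\big|\le12C_0\epsilon'\quad\text{for all candidates }x\text{ and levels }\epsilon'\ge\epsilon.
$$
On both events, $x^\circ$ has score at most $\epsilon$, and therefore so does $\hat x$. In particular, $Z(\hat x,\epsilon)\le32C_0\epsilon$. Thus $\|\nabla\varphi(\hat x)\|\le44C_0\epsilon\le88C_0\epsilon_\theta$. ∎

## Appendix C: Lower Bound for Adaptive Bilevel Optimization

Fix a smooth, compactly supported function $\psi$ with $\psi(t)=t$ on $[-1,1]$. Call a pair of smooth functions $A,W:\mathbb R^d\to\mathbb R$ *admissible* if $\|\nabla^2A\|\le M$ and $\|\nabla^iW\|\le M$ for $0\le i\le3$. Here $M$ is a numerical constant, large enough for the pair $(z^2/2,-\psi)$ and for Lemma C.2.

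### C.1 Two Constructions

For an admissible pair and $0<w\le r\le1$, define
$$
f=aw^2A(x/w)+\frac y2,\qquad g=\frac{y^2}4-h,\qquad h=a\,r\,\psi(y/r)\,w^2W(x/w).\tag{10}
$$

**Lemma C.1.** *There is $a=a(S)\in(0,1/(2M)]$ for which the following hold.*

*(a) $\|\nabla^2h\|\le1/4$ and $D_y\nabla h$ is $1$-Lipschitz. If $r=w$, then $\nabla^2h$ is $1$-Lipschitz.*

*(b) $\|\nabla h\|\le wr/2$, and $g$ has smoothness $(s,wr^{-s})$ for every $s\le S$.*

*(c) Assumption 2.1(a,b) holds, $|y^*|\le1$, and $\varphi(x)=aw^2(A+W)(x/w)$.*

*Proof.* For $i\le3$ and $j\le S+2$,
$$\|\partial_y^j\nabla_x^ih\|\le Ca\,w^{2-i}r^{1-j}.$$
Since $w\le r\le1$, this is at most $Ca$ when $i+j=2$. It is also at most $Ca$ when $i+j=3$ and either $j\ge1$ or $r=w$. This gives (a) for small $a$.

Similarly, $\|\partial_y^j\nabla h\|\le Ca\,wr^{1-j}$ for $j\le S+1$. The cases $j=0$ and $j=s+1$ give (b).

By (a), $\partial_y^2g\ge1/4$ and $\|\nabla^2g\|\le1$. The point $y=2aw^2W(x/w)$ lies in $[-r,r]$, where $\psi'(y/r)=1$. It therefore solves $\partial_yg=0$, which proves (c). ∎

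The noise is calibrated as follows. Let $\zeta\sim\mathrm{Bernoulli}(\pi)$ with $1/\pi=\max\{1,(\sigma/(wr))^q\}$. Then $\mathbb E|\zeta/\pi-1|^p\le2\pi^{1-p}$, and this moment vanishes if $\pi=1$. Hence
$$
\|z\|\le wr/2\quad\Longrightarrow\quad\mathbb E\|(\zeta/\pi-1)z\|^p\le\sigma^p.\tag{11}
$$

The next lemma is a variant of [7, Proposition 4.1].

**Lemma C.2.** *Let $T\ge1$ be an integer, $\pi\in(0,1]$ and $N\le T/(8\pi)$. There are a dimension $d$ and a random admissible pair $(A,W)$ with*
$$(A+W)(0)-\inf(A+W)\le MT$$
*and the following property. Suppose a query $z$ returns $(\zeta,\nabla A(z),\zeta W(z),\zeta\nabla W(z))$ for a fresh $\zeta\sim\mathrm{Bernoulli}(\pi)$. Then the output $\hat z$ of any algorithm with $N$ queries satisfies $\|\nabla(A+W)(\hat z)\|\ge1$ with probability at least $3/4$.*

*Proof.* All constants in this proof are numerical. Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put $\Phi(t)=8+4\arctan t>0$ and $\upsilon(t)=\Psi(2|t|)$. For $t\in\mathbb R^T$, with $t_0=1$, define
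$$
\ell_i=-\Psi(t_{i-1})\Phi(t_i),\qquad\chi_i=1-\Psi\Big(\sum_{j\ge i}\upsilon(t_j)\Big),\qquad \bar H=\sum_{i=1}^T\ell_i,\qquad\bar W=\sum_{i=1}^T\chi_i\ell_i .
$$

*Derivative bounds.* We have $|\bar H|\le CT$ and $\|\nabla\bar H\|\le C\sqrt T$. Its Hessian is tridiagonal with bounded entries, so $\|\nabla^2\bar H\|\le C$.

Since $\upsilon\ge0$ has a bounded second derivative, $(\upsilon')^2\le C\upsilon$. So the sum inside $\chi_i$ has a bounded gradient wherever that sum is at most $1$. Its higher derivatives are bounded diagonal tensors. Hence the first three derivatives of $\chi_i$ are bounded independently of $T$.

The product $\chi_i\ell_i$ vanishes with all its derivatives outside the set
$$\{t_{i-1}>1/2,\ |t_j|<1/2\text{ for all }j\ge i\}.$$
These sets are disjoint. Therefore $\bar W$ and its first three derivatives are bounded by $C$.

Let $U=(u_1,\dots,u_T)$ be a uniformly random orthonormal frame in $\mathbb R^d$. Let $\Gamma=C_1\sqrt T$ with $C_1\ge1$, and $\omega(z)=1-\Psi(\|z\|/(2\Gamma))$. Set
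$$
W(z)=\omega(z)\bar W(U^\top z),\qquad A(z)=\omega(z)(\bar H-\bar W)(U^\top z)+\|z\|^2/2 .
$$
Since $\|\nabla^i\omega\|\le CT^{-i/2}$ for $i\le3$, the pair is admissible and satisfies the gap bound.

*Large gradients.* The gradient of $\omega\,\bar H(U^\top\cdot)$ has norm at most $C\sqrt T$, uniformly in $C_1\ge1$. Taking $C_1=C+1$ gives $\|\nabla(A+W)(z)\|\ge1$ whenever $\|z\|\ge\Gamma$.

Now let $\|z\|<\Gamma$ and $t=U^\top z$, with $t_T<1$. Let $j$ be the first index with $t_j<1$. Then
$$\langle u_j,\nabla(A+W)(z)\rangle\le-\frac4{1+t_j^2}+t_j\le-1 .$$

*Slow progress.* On the open set $O_k=\{t:|t_j|<1/4\text{ for all }j>k\}$, we have $\chi_{k+1}=1$ and $\ell_i=0$ for $i\ge k+2$. On this set, $\bar H-\bar W$ depends only on $t_1,\dots,t_k$, and $\bar W$ depends only on $t_1,\dots,t_{k+1}$.

Condition on the algorithm's seed and on $\zeta_1,\dots,\zeta_N$, and put $k_i=\sum_{l\le i}\zeta_l$. Consider a simulated run whose $i$-th answer is computed with $u_j$ replaced by $0$ for all $j>k_i$. Let $z^1,\dots,z^N$ be its queries and $z^{N+1}$ its output.

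The point $z^i$ depends only on the columns $u_j$ with $j\le k_{i-1}$. Given these columns, each later $u_j$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
$$
\mathbb P\big(\|z^i\|\le2\Gamma,\ |\langle u_j,z^i\rangle|\ge1/4\big)\le\frac{64\Gamma^2}{d-T}\qquad(j>k_{i-1}).
$$
For large $d$, a union bound shows that, with probability at least $7/8$, every $i\le N+1$ satisfies $\|z^i\|>2\Gamma$ or $U^\top z^i\in O_{k_{i-1}}$. In both cases the simulated answer equals the true one. By induction, the two runs coincide on this event.

Finally, $\mathbb P(k_N\ge T)\le N\pi/T\le1/8$. So with probability at least $3/4$, either $\|\hat z\|>2\Gamma$ or $|\langle u_T,\hat z\rangle|<1/4$. In both cases the gradient has norm at least $1$. ∎

### C.2 The Proof of Theorem 3.2

Take $c=a/4$, and suppose an algorithm with $N$ calls attains $c\boldsymbol\epsilon$.

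*The known-model terms.* Fix $\theta$ and set
$$w=\epsilon_\theta,\qquad r=r_\theta(w)\in[w,1],\qquad T=\lceil\Delta/w^2\rceil,\qquad 1/\pi=\max\{1,V_{\theta\theta}\}.$$
Suppose $N\le T/(8\pi)$, and take the pair from Lemma C.2.

- If $r<1$, then $wr^{-s_\theta}=\rho_\theta$. Use (10), with exact upper gradients and $G=y^2/4-(\zeta/\pi)h$.
- If $r=1$, use $G=y^2/4$ and $F=aw^2(A+(\zeta/\pi)W)(x/w)$. The gradient of $aw^2W(x/w)$ has norm at most $w/2$.

In both cases $\varphi=aw^2(A+W)(x/w)$, whose initial gap is at most $aw^2MT\le\Delta$. By Lemma C.1 and (11), the instance is in $\mathcal P_\theta$.

Each SFO answer can be computed from one answer of the oracle in Lemma C.2. Hence, for some frame $U$, we have $\|\nabla\varphi(\hat x)\|\ge aw>c\epsilon_\theta$ with probability at least $3/4$. This is a contradiction, so
$$N>\tfrac18\lceil\Delta/\epsilon_\theta^2\rceil\max\{1,V_{\theta\theta}\}.\tag{12}$$

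*The pairwise terms.* Fix $\theta,\vartheta$, and set $w=\max\{\epsilon_\theta,\epsilon_\vartheta\}$ and $r=r_\vartheta(w)\in[w,1]$. If $r=1$, then $V_{\theta\vartheta}\le V_{\theta\theta}$. This case and the case $V_{\theta\vartheta}\le1$ are covered by (12).

Otherwise $wr^{-s_\vartheta}=\rho_\vartheta$. Put $\pi=1/V_{\theta\vartheta}$ and use (10) with $d=1$, $A(z)=z^2/2$ and $W=-\psi$. Consider two instances, both with exact gradients of $f=ax^2/2+y/2$.

- **Instance I** has lower level $y^2/4-h$ and exact gradients. It belongs to $\mathcal P_\vartheta$ by Lemma C.1.
- **Instance II** has lower level $y^2/4$ and samples $G=y^2/4-(1-\zeta/\pi)h$. It belongs to $\mathcal P_\theta$ by (11), since a quadratic has every smoothness $(s,\rho)$.

Both initial gaps are at most $aM\le\Delta$. The hypergradients are
$$\varphi_{\rm II}'(x)=ax\quad\text{for all }x,\qquad\varphi_{\rm I}'(x)=a(x-w)\quad\text{for }|x|\le w.$$
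Both instances require accuracy $aw/4$ or better. So the event $\{|\hat x|\le w/4\}$ has probability at least $2/3$ under II and at most $1/3$ under I.

When $\zeta=0$, the sample function of II is exactly the lower level of I. The two runs therefore coincide with probability at least $1-N\pi$. Hence $N\pi\ge1/3$, that is, $N\ge V_{\theta\vartheta}/3$. Together with (12), this gives $N\ge Q(\boldsymbol\epsilon)/8$. ∎

## Appendix D: Proofs for the Results of Section 4

### D.1 The Proof of Corollary 4.1

All $\epsilon^*_\theta$ and $e_{\theta\vartheta}$ are at most $1$, so truncating a target at $1$ preserves feasibility. For targets in $(0,1]$, the conditions (5) are equivalent to
$$\epsilon_\theta^{-2}\max\{1,V_{\theta\theta}\}\le N\qquad\text{and}\qquad V_{\theta\vartheta}\le N.$$
Thus feasibility implies $Q\le2N$, and $Q\le N$ implies feasibility. Since $q\ge2$, $\sigma\le1$ and each $r_\vartheta$ is nondecreasing,
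$$
Q(\min\{1,t\boldsymbol\epsilon\})\le\max\{1,\,2t^{-2}Q(\boldsymbol\epsilon)\}\qquad(t\ge1).\tag{13}
$$

(a) Let $t=C_2\sqrt\kappa\log^3N$. Apply Theorem 3.1 with $\delta=1/3$ to the target $\kappa^3\min\{1,t\boldsymbol\epsilon\}$. By (3) and (13),
$$\bar Q\le\max\{\sqrt N,\ 4N/(C_2^2\log^6N)\}.$$
For large $C_2$ and $N_0$, the algorithm makes at most $N$ calls.

(b) Restrict to the models with $\epsilon_\theta\le c$. Theorem 3.2 gives $Q(\boldsymbol\epsilon/c)\le8N$ on this subfamily. By (13) with $t=4$, the target $4\boldsymbol\epsilon/c$ is feasible there. Every other model has $4\epsilon_\theta/c>1$, so all conditions involving it hold. ∎

### D.2 The Proof of Theorem 4.1

By Corollary 4.1, the price equals, up to logarithmic factors,
$$
\max\Big\{1,\ \sup_{\theta,\vartheta}\frac{e_{\theta\vartheta}}{\max\{\epsilon^*_\theta,\epsilon^*_\vartheta\}}\Big\}.
$$

(a) If the smoothness is shared, $e_{\theta\vartheta}=e_{\theta\theta}\le\epsilon_\theta^*$. If the noise is shared, $e_{\theta\vartheta}=e_{\vartheta\vartheta}\le\epsilon^*_\vartheta$.

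(b) We have $e_{\theta\vartheta}\le\sqrt{b_\theta}$, $b_\theta\le(\epsilon_\theta^*)^{1+2/q_\theta}$ and $\epsilon^*_\theta\ge N^{-1/2}$. Hence
$$
\frac{e_{\theta\vartheta}}{\epsilon^*_\theta}\le(\epsilon^*_\theta)^{\frac1{q_\theta}-\frac12}\le N^{\frac14-\frac1{2q_\theta}}\le N^{\frac{2-p_0}{4p_0}} .
$$
For the matching bound, take $\theta=(p_0,N^{-1/2},1,0)$ and $\vartheta=(p_0,0,1,1)$. Then $\epsilon^*_\theta=\epsilon^*_\vartheta=N^{-1/2}$ and $e_{\theta\vartheta}=N^{-1/4-1/(2q_\theta)}$. ∎

### D.3 The Proof of Theorem 4.2

The model $(p,s)$ has $\epsilon^*=N^{-1/k^*(p,s)}$. For $\theta=(p,s')$ and $\vartheta=(p',s)$, we have $e_{\theta\vartheta}=N^{-1/(q(1+1/s))}$.

If (6) holds, the target $N^{-1/k}$ is $N$-feasible, and Corollary 4.1(a) applies. Conversely, apply Corollary 4.1(b) to each pair of models and let $N\to\infty$. This proves the characterization.

(b) We first verify the pairwise condition for $k^\dagger$.

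- If $q\le3$, then $k^\dagger(p',s)\ge2+2(1+1/s)\ge3(1+1/s)\ge q(1+1/s)$.
- If $q>3$, then $k^\dagger(p,s')\ge2q\ge q(1+1/s)$.

Now let $k$ be attainable with $k(2,1)=6$. Taking $(p',s)=(2,1)$ in (6) gives $\max\{k(p,s'),6\}\ge2q$. For $q>3$, this forces $k(p,s')\ge2q$. Hence $k\ge k^\dagger$.

(a) Sufficiency follows from (b). If $p_0<3/2$, then at $p=p_0$,
$$\max\{k^*(p,\infty),k^*(2,1)\}=\max\{2+q,6\}<2q,$$
which violates (6).

(c) For $q>2s$, we have $k^*(p,\infty)=2+q<q(1+1/s)$. So (6) gives $k(p',s)\ge q(1+1/s)$. Let $q\to\infty$. ∎

### D.4 The Proof of Theorem 4.3

We superpose the ripples of Appendix C.2 at widely separated scales. The scales $w_j$ are chosen below, subject to $w_1\le1$ and $w_{j+1}\le w_j/(2\|\psi'\|_\infty^2)$. Put
$$
h_j(x,y)=-2^{-j}a\,w_j^3\,\psi(x/w_j)\psi(y/w_j),\qquad\pi_j=w_j^{2q},\qquad\tau_j=2^{-j}w_j .
$$
Thus $2^jh_j$ is the function $h$ of (10) with $W=-\psi$ and $r=w=w_j$.

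*The fixed instance.* Let $f=ax^2/2+y/2$, with exact gradients, and $g=y^2/4$. For independent $\zeta_j\sim\mathrm{Bernoulli}(\pi_j)$, set
$$G=y^2/4-\sum_{j\ge1}(1-\zeta_j/\pi_j)h_j .$$
Almost surely only finitely many $\zeta_j$ are nonzero, so $G$ is well defined and $C^2$. By (11), the gradient of the $j$-th term is centered and has $L^p$ norm at most $2^{-j}$. Hence the instance is in $\mathcal P_{(p,1,1,0)}$, and $\varphi'(x)=ax$.

*The $k$-th alternative.* Keep $f$, and take
$$
g_k=y^2/4-\sum_{j\ge k}h_j,\qquad G_k=g_k-\sum_{j<k}(1-\zeta_j/\pi_j)h_j .
$$
By Lemma C.1(a,b) and $\sum_j2^{-j}\le1$, Assumption 2.1(b) holds and $|y_k^*|\le w_k^2$. This also gives Assumption 2.1(c).

The gradient noise is bounded by $\sigma_k:=\sum_{j<k}1/\pi_j$. So the alternative belongs to $\mathcal P_{(2,\sigma_k,1,1)}$, and $\sigma_k$ depends only on $w_1,\dots,w_{k-1}$.

For $|x|,|y|\le w_k$,
$$\partial^2_{xy}g_k\ge a\tau_k-a\|\psi'\|_\infty^2\,2^{-k}w_{k+1}\ge a\tau_k/2 .$$
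Since $0<\partial_y^2g_k\le1$, Proposition 2.1 gives $\varphi_k'(x)\le ax-a\tau_k/4$ for $|x|\le w_k$. In particular,
$$|x|\le\tau_k/8\quad\Longrightarrow\quad|\varphi_k'(x)|\ge a\tau_k/8 .\tag{14}$$

*The scales.* Let $N_k=\lfloor w_k^{-2q}/12\rfloor$. With $w_1,\dots,w_{k-1}$ fixed, the accuracy of $\mathsf A_{N_k}$ on $\mathcal P_{(2,\sigma_k,1,1)}$ is $w_k^{q/3-o(1)}$ as $w_k\to0$. Since $q>3$, we can choose $w_k$ so small that this accuracy is below $a\tau_k/8$ and $\log N_k\ge2^k$. The guarantee is uniform over the class, so the later scales do not affect it.

By (14), on the $k$-th alternative we have $|\hat x_{N_k}|>\tau_k/8$ with probability at least $2/3$.

The samples $G$ and $G_k$ agree unless $\zeta_j=1$ for some $j\ge k$. Over $N_k$ calls, this happens with probability at most $2N_k\pi_k\le1/6$. So on the fixed instance, with probability at least $1/2$,
$$|\varphi'(\hat x_{N_k})|>a\tau_k/8\ge c\,N_k^{-1/(2q)}/\log N_k .\qquad∎$$
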